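# ON THE HARDNESS OF RESCALING WEIGHTED PROJECTIONS IN CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Sporre showed that the weighted projection in a primal-dual interior method for convex quadratic programming has a norm bound $\bar\chi$ that does not depend on the iterate. Rescaling the $n$ variables can lower this bound. For linear programming, polynomial time suffices to reach $n(\bar\chi^*)^3$, where $\bar\chi^*$ is the infimum over all rescalings. We show that this fails for quadratic programming unless P = NP: for no fixed $c$ can the value $2^{n^c}$ be reached in polynomial time, even if there are two equality constraints and $\bar\chi^*\le3$. We also consider a larger measure $\hat\chi$, which covers the primal step as well and equals $\bar\chi$ for linear programs. Unless P = NP, the value $2^{n^{1-\eta}}$ cannot be reached in polynomial time for any fixed $\eta>0$, even if $\hat\chi^*$ is at most an absolute constant. The exponent is nearly optimal, since we give a polynomial-time algorithm that reaches $(6n\hat\chi^*)^{9n}$ for all rational data.

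**Key words.** weighted least-squares problem, quadratic programming, interior method, diagonal scaling, hardness of approximation

**AMS subject classifications.** 65F35, 68Q17, 90C20, 90C51

## 1. Introduction

This paper concerns the quantity

$$\bar\chi(A,H)=\sup_{D}\|A^T(AWA^T)^{-1}AW\|,\qquad W=(H+D)^{-1}, \tag{1.1}$$

where $A$ is an $m\times n$ matrix of rank $m$, with $0<m<n$, the matrix $H$ is symmetric positive semidefinite, and $D$ ranges over the positive definite diagonal matrices. For $H=0$, finiteness of (1.1) is due to Dikin [2], Stewart [13], and Todd [14]. Forsgren [5] treated diagonally dominant weights, and Forsgren and Sporre [6] proved finiteness for every $H$.

A positive diagonal change of variables $\Lambda$ replaces $(A,H)$ by $(A\Lambda,\Lambda H\Lambda)$. Let

$$\bar\chi_\Lambda=\bar\chi(A\Lambda,\Lambda H\Lambda),\qquad \bar\chi^*=\inf_\Lambda\bar\chi_\Lambda. \tag{1.2}$$

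We ask how much of the improvement from $\bar\chi$ to $\bar\chi^*$ can be obtained in polynomial time.

For $H=0$, nearly all of it can. Tunçel [15], building on Khachiyan [7], showed that the *value* of $\bar\chi$ is NP-hard to approximate. Nevertheless, Dadush, Huiberts, Natura, and Végh [1, Theorem 2.5] find a *rescaling* with

$$\bar\chi_\Lambda\le n(\bar\chi^*)^3 \tag{1.3}$$

in $O(m^2n^2+n^3)$ operations. Rescaling has also been studied for the spectral condition number, by Qu et al. [11], and for the handicap of a complementarity problem, by E.-Nagy and Végh [3]. Ma, Végh, and Vladu [9] give hardness results for computing the handicap. The handicap of a positive semidefinite matrix is zero, so those results do not bear on (1.2). We know of no earlier result on (1.2) for nondiagonal $H$.

We show that (1.3) has no counterpart for general $H$ unless P = NP. Section 2 collects the facts needed about weighted projections. Section 3 couples two quadratic forms so that any good rescaling reveals which of two Boolean formulas is satisfiable. In section 4, this is used to rule out every guarantee of the form $2^{n^c}f(\bar\chi^*)$, with $f$ nondecreasing, already for $m=2$. The case $m=1$ is shown to be easy. Sections 5 and 6 treat the larger measure $\hat\chi$ defined below. For that measure, the exponent that replaces the constant in (1.3) lies between $n^{1-\eta}$ and $O(n)$ for every $\eta>0$, provided that P ≠ NP.

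### 1.1. Motivation

Consider minimizing a convex quadratic function with Hessian $H$ subject to $Ax=b$ and $x\ge0$. Let the columns of $Z$ be a basis for the null space of $A$, and put

$$C_D=Z(Z^T(H+D)Z)^{-1}Z^T,\qquad Q_D=C_D(H+D),\qquad R_D=C_DD. \tag{1.4}$$

Then $I-Q_D=WA^T(AWA^T)^{-1}A$ is the transpose of the matrix in (1.1). Moreover, $\|I-Q_D\|=\|Q_D\|$ by [6, Corollary 4.2].

At a strictly feasible primal-dual iterate with dual slacks $s$ and barrier parameter $\mu$, let $d_i=s_i/x_i$ and $p_i=\mu/s_i-x_i$. The Newton corrections to $x$ and to the multipliers $\pi$ satisfy

$$\Delta x=R_Dp,\qquad A^T\Delta\pi=-(I-Q_D)^TDp.$$

Thus (1.1) controls the multipliers, and

$$\hat\chi(A,H)=\sup_D\max\{\|Q_D\|,\|R_D\|\} \tag{1.5}$$

controls the primal step too. We define $\hat\chi_\Lambda$ and $\hat\chi^*$ as in (1.2). Always $1\le\bar\chi\le\hat\chi$, and the two measures coincide if $H=0$.

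Vavasis and Ye [16] solve a linear program in $O(n^{3.5}\log(n+\bar\chi))$ iterations. Since rescaling preserves the central path, Monteiro and Tsuchiya [10] asked whether $\bar\chi^*$ can replace $\bar\chi$. By (1.3), preprocessing achieves this at the cost of a constant factor. Forsgren and Sporre [6, section 6] ask whether their results lead to similar complexity bounds for quadratic programming. Our results show that the preprocessing step does not carry over, whichever of the two measures is used.

### 1.2. Notation

All norms are Euclidean. The set of positive definite diagonal matrices of the appropriate order is $\mathcal D_+$. The diagonal entries of $D$, $\Lambda$, and $\Theta$ are $d_i$, $\lambda_i$, and $\theta_i$. For $\Lambda\in\mathcal D_+$, let $\|X\|_\Lambda=\|\Lambda^{-1}X\Lambda\|$. The entries of $\Lambda^{-1}X\Lambda$ are $X_{ij}\lambda_j/\lambda_i$. Substituting $\Lambda D\Lambda$ for $D$ gives

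$$\bar\chi_\Lambda=\sup_D\|I-Q_D\|_\Lambda,\qquad \hat\chi_\Lambda=\sup_D\max\{\|Q_D\|_\Lambda,\|R_D\|_\Lambda\}.$$

Both quantities depend on $A$ only through its null space.

Algorithms are deterministic, their inputs and outputs are rational, and their running time is measured against the binary length of the input. An algorithm for a restricted class of pairs $(A,H)$ may behave arbitrarily on other pairs.

## 2. Background

We begin with the boundedness theorem on which the definitions rest.

**THEOREM 2.1** (Forsgren and Sporre [6]). *Let $B$ have full row rank, and let $W_1,\dots,W_t$ be symmetric positive semidefinite. Then $(BWB^T)^{-1}BW$ is bounded over the nonnegative combinations $W$ of the $W_i$ for which $BWB^T\succ0$.*

*Proof.* See [6, Proposition 3.4]. ∎

Taking $B=(Z^T\ \ Z^T)$ and $W=\operatorname{diag}(H,D)$ shows that both $Q_D$ and $R_D$ are bounded.

The next lemma is a form of Dikin's convex-combination argument. A polynomial is *multiaffine* if it has the form $p(d)=\sum_Kp_K\prod_{i\in K}d_i$.

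**LEMMA 2.2.** *Let $p$ and $q$ be multiaffine, with $p$ positive and $q/p$ bounded for $d>0$. Then*

$$\sup_{d>0}|q/p|=\max_{K:\,p_K>0}|q_K|/p_K.$$

*Suppose also that the coefficients are integers, with $\sum|p_K|\le\beta$ and $\sum|q_K|\le\beta$. Then at least half of the supremum is attained at a point with all $d_i\in\{3\beta,1/(3\beta)\}$.*

*Proof.* Let $t\ge1$, and put $d_i=t$ for $i\in K$ and $d_i=1/t$ otherwise. The monomial of $K$ equals $t^{|K|}$, and every other monomial is at most $t^{|K|-1}$. Letting $t\to\infty$ shows that $p_K\ge0$, that $q_K=0$ if $p_K=0$, and that $q_K/p_K$ is a limit of $q/p$ if $p_K>0$. Since $q/p$ is then a convex combination of these ratios, the formula follows.

For the second statement, we may assume $q\ne0$. A maximizing $K$ and $t=3\beta$ give

$$|q/p|\ge\frac{|q_K|-1/3}{p_K+1/3}\ge\frac{|q_K|}{2p_K}.\qquad∎$$

**COROLLARY 2.3.** *Given rational $A$ and $H$, one can compute in polynomial time an integer $\beta\ge1$ with the following properties. Every entry of $Q_D$ and $R_D$ has magnitude at most $\beta$ for all $D\in\mathcal D_+$. The magnitude of each entry attains at least half of its supremum at some $D$ with all $d_i\in\{3\beta,1/(3\beta)\}$.*

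*Proof.* Choose $Z$ rational and of polynomial length. The $(i,j)$ entry is $q/p$, where

$$p=\det(Z^T(H+D)Z),\qquad q=-\det\begin{pmatrix}Z^T(H+D)Z&Z^Th\\ e_i^TZ&0\end{pmatrix},$$

with $h=(H+D)e_j$ for $Q_D$ and $h=De_j$ for $R_D$. Each $d_l$ enters each matrix through a term of rank at most one, so $p$ and $q$ are multiaffine. After clearing denominators, the expansion of a determinant over permutations gives an explicit bound $\beta$ of polynomial length on the coefficient sums. Apply Lemma 2.2. ∎

A second consequence is the description of a ridge estimate by subset regressions, due to Leamer and Chamberlain [8].

**COROLLARY 2.4.** *Let $X$ have last column $\xi\ne0$. The supremum over $D\in\mathcal D_+$ of the magnitude of the last component of $(X^TX+D)^{-1}X^Ty$ equals the largest magnitude of the coefficient of $\xi$ in a least-squares fit of $y$ by linearly independent columns of $X$ that include the last one.*

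*Proof.* Write the component as $q/p$ by Cramer's rule. In $p$, the coefficient of $\prod_{i\notin K}d_i$ is $\det(X_K^TX_K)$. In $q$, it is zero if $K$ omits the last column. Otherwise it is $\det(X_K^T\widetilde X_K)$, where $\widetilde X_K$ is $X_K$ with its last column replaced by $y$. Both determinants vanish if $X_K$ has dependent columns. If it does not, their ratio is the least-squares coefficient. Hence $q/p$ is bounded, and Lemma 2.2 applies. ∎

## 3. Coupling of two quadratic forms

A *link* is a symmetric positive semidefinite matrix

$$S=\begin{pmatrix}\sigma&-f^T\\-f&G\end{pmatrix}$$

of order at least two, where $\sigma$ is a scalar. Its first index $u$ is the *input*, and its last index $v$ is the *output*. Its *gain* is

$$\tau(S)=\sup_{D\in\mathcal D_+}|e_v^T(G+D)^{-1}f|=\sup_{D\in\mathcal D_+}\frac{|((S+D)^{-1})_{vu}|}{((S+D)^{-1})_{uu}}. \tag{3.1}$$

Given links $S_1$ and $S_2$, introduce two more indices $w_1$ and $w_2$, and define the *coupled pair* $(A,H)$ by

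$$H=\operatorname{diag}(S_1,S_2,0,0),\qquad Ax=\begin{pmatrix}x_{u_1}+x_{v_2}+x_{w_1}\\x_{u_2}+x_{v_1}+x_{w_2}\end{pmatrix}. \tag{3.2}$$

The first link leads from the first constraint to the second, and the second link leads back. The two gains therefore restrict the relative scale of the constraints from opposite sides.

**LEMMA 3.1.** *For the coupled pair and every $\Lambda\in\mathcal D_+$,*

$$\bar\chi_\Lambda\ge\max\{\tau(S_1)\lambda_{w_1}/\lambda_{w_2},\ \tau(S_2)\lambda_{w_2}/\lambda_{w_1}\}.$$

*Proof.* Fix $D$ on the first link, put $d_{w_2}=\epsilon$, and let the other diagonal entries tend to infinity. With $u=u_1$ and $v=v_1$,

$$AWA^T\to\begin{pmatrix}W_{uu}&W_{uv}\\W_{uv}&W_{vv}+1/\epsilon\end{pmatrix}.$$

The $(w_2,w_1)$ entry of $I-Q_D$ is $\epsilon^{-1}((AWA^T)^{-1})_{21}$. If we next let $\epsilon\to0$, it tends to $-W_{uv}/W_{uu}$. The first bound follows from (3.1), and the second follows by symmetry. ∎

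A good rescaling need not reveal either gain, but it does compare them. The following lemma uses an argument of Selman [12] to show that a comparison is enough.

**LEMMA 3.2.** *Let $\chi^*$ denote either $\bar\chi^*$ or $\hat\chi^*$, let $\gamma$ be a constant, and let $\omega$ be a positive function. Suppose that from any two Boolean formulas $\varphi_1,\varphi_2$ one can compute in polynomial time rational links $S_1,S_2$ whose coupled pair, with $n$ variables, satisfies*

(i) *$\tau(S_k)>\omega(n)$ if $\varphi_k$ is satisfiable, and*

(ii) *$\chi^*\le\gamma$ if at least one formula is unsatisfiable.*

*Then, unless* P = NP, *no polynomial-time algorithm finds $\Lambda$ with $\bar\chi_\Lambda\le\omega(n)$ for all pairs with $m=2$ and $\chi^*\le\gamma$. Moreover, it is NP-hard to distinguish $\chi^*\le\gamma$ from $\bar\chi^*>\omega(n)$.*

*Proof.* Suppose that such an algorithm exists. If exactly one formula is satisfiable, the algorithm must succeed on the coupled pair by (ii). By (i) and Lemma 3.1, its output has $\lambda_{w_1}<\lambda_{w_2}$ if that formula is $\varphi_1$, and $\lambda_{w_2}<\lambda_{w_1}$ if it is $\varphi_2$.

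Given a formula $\varphi$, obtain $\varphi_1$ and $\varphi_2$ by setting one variable to true and to false. Run the algorithm up to its time bound. Keep $\varphi_1$ if the output is a rescaling with $\lambda_{w_1}<\lambda_{w_2}$, and keep $\varphi_2$ otherwise. The formula kept is satisfiable if and only if $\varphi$ is, because the choice matters only when exactly one of the two is satisfiable. Repeating this for every variable decides satisfiability.

For the last statement, take $\varphi_1=\varphi_2$. Lemma 3.1 gives $\bar\chi^*\ge(\tau(S_1)\tau(S_2))^{1/2}$. ∎

## 4. Rescaling the projection

In this section, a link is the matrix of a quadratic form

$$\Gamma x_u^2+\|Xz-x_uy\|^2 \tag{4.1}$$

in $(x_u,z)$. Its gain does not depend on $\Gamma$ and is given by Corollary 2.4. We first show that small gains and large $\Gamma$ make $\bar\chi^*$ small.

**LEMMA 4.1.** *Suppose that each of two links has the form* (4.1), *has gain at most $1/4$, and satisfies $\Gamma\ge16\|\xi\|^2>0$, where $\xi$ is the last column of its matrix $X$. Then the coupled pair has $\bar\chi^*<3$.*

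*Proof.* Let $J$ consist of the six indices that occur in $A$. The columns of $I-Q_D$ outside $J$ vanish. Put $\lambda_i=1$ on $J$, and let $\lambda_i\to\infty$ elsewhere. Since $Q_D$ is bounded, the rescaled rows outside $J$ tend to zero uniformly in $D$. Hence

$$\bar\chi^*\le\sup_D\|W_{JJ}A_J^T(A_JW_{JJ}A_J^T)^{-1}A_J\|. \tag{4.2}$$

In each link, $|W_{uv}|\le W_{uu}/4$ by (3.1). The ratio $W_{uv}/W_{vv}$ is the value of $x_u$ at the minimizer of $x^T(S+D)x$ subject to $x_v=1$. Comparison with $x=e_v$ gives $\Gamma x_u^2\le\|\xi\|^2$. Thus $|W_{uv}|\le W_{vv}/4$ as well.

Let $V$ be the diagonal part of $W_{JJ}$, and let $N=A_JVA_J^T$, which is diagonal. Then $W_{JJ}=(I+E)V$, where $E$ has at most one nonzero entry in each row and column, and $\|E\|\le1/4$. The matrix $A_JW_{JJ}A_J^T$ has diagonal part $N$. Its off-diagonal entry is $W_{u_1v_1}+W_{u_2v_2}$, which has magnitude at most $\min\{N_{11},N_{22}\}/4$. So this matrix equals $(I+E')N$ with $\|E'\|\le1/4$.

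The matrix in (4.2) is therefore

$$(I+E)\,(VA_J^TN^{-1})\,(I+E')^{-1}A_J.$$

The columns of $VA_J^TN^{-1}$ are nonnegative, have disjoint supports, and each sum to one, so this factor has norm at most one. Since $\|A_J\|=\sqrt3$, the product has norm at most $\frac54\cdot\frac43\sqrt3<3$. ∎

To construct the links we use the following form of the subset sum problem. Given distinct positive integers $a_1,\dots,a_N$ and integers $b$ and $k$, with $1\le k\le N$, decide whether some $k$ of the $a_i$ have sum $b$. The usual reduction from exact cover by 3-sets shows that this is NP-complete. The encoding of subset sums by Vandermonde columns goes back to Khachiyan [7].

**LEMMA 4.2.** *Given such an instance and an integer $t\ge1$, one can compute in polynomial time a matrix $X$ with $N+1$ columns and a vector $y$ such that the gain of* (4.1) *is $t/4$ if the instance has a solution, and at most $1/(4t)$ otherwise.*

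*Proof.* Put $\beta=\prod_i(1+a_i)\ge2$ and $\epsilon=1/(t^2\beta)$. Let the columns of $X$ be the vectors $(1,a_i,\dots,a_i^k)^T$, followed by

$$\xi=(0,\dots,0,1,b+\epsilon)^T.$$

First take $y=e_{k+1}$. Consider the fit of $y$ by $\xi$ and the columns indexed by $K\subseteq\{1,\dots,N\}$. Independence requires $|K|\le k$.

If $|K|=k$, let $h$ be the coefficient vector of $\prod_{i\in K}(\zeta-a_i)$, in increasing powers of $\zeta$. It is orthogonal to the columns in $K$, and

$$h^Ty=1,\qquad h^T\xi=b+\epsilon-\sum_{i\in K}a_i\ne0.$$

The $k+1$ columns thus form a basis, and the coefficient of $\xi$ is $1/h^T\xi$. This is $1/\epsilon$ if $K$ is a solution. Otherwise its magnitude is at most $2\le\beta$.

If $|K|<k$, let $h\in\mathbb R^{k+1}$ be the coefficient vector of $\zeta^{k-1-|K|}\prod_{i\in K}(\zeta-a_i)$. It is orthogonal to the columns in $K$, with $h^T\xi=1$ and $\|h\|\le\beta$. The distance from $\xi$ to their span is then at least $1/\beta$, so the coefficient of $\xi$ has magnitude at most $\beta$.

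By Corollary 2.4, the gain is $1/\epsilon$ if there is a solution and at most $\beta$ otherwise. Multiplying $y$ by $t\epsilon/4$ gives the result. ∎

These lemmas combine to give the first main result.

**THEOREM 4.3.** *Let $c$ be a positive integer. Unless* P = NP, *no polynomial-time algorithm finds $\Lambda\in\mathcal D_+$ with $\bar\chi_\Lambda\le2^{n^c}$ for all rational pairs $(A,H)$ with $m=2$ and $\bar\chi^*\le3$. For $m=2$, it is also NP-hard to distinguish $\bar\chi^*\le3$ from $\bar\chi^*>2^{n^c}$.*

*Proof.* Reduce $\varphi_1$ and $\varphi_2$ to subset sum instances. These determine $n$. Apply Lemma 4.2 to both with $t=2^{n^c+3}$, and take $\Gamma=16t^2\max\{\|\xi_1\|^2,\|\xi_2\|^2\}$ in both links. All data have polynomial length, and condition (i) of Lemma 3.2 holds.

For condition (ii), assume by symmetry that $\varphi_2$ is unsatisfiable. Then $\tau(S_1)\le t/4$ and $\tau(S_2)\le1/(4t)$. Rescale by the factor $t$ at $u_2$, at $w_2$, and at every index of the first link except $u_1$.

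This multiplies the second row of $A$ by $t$, which preserves the null space. In the first link it replaces $X_1$ by $tX_1$, which divides the gain by $t$. In the second it replaces $(\Gamma,y_2)$ by $(t^2\Gamma,ty_2)$, which multiplies the gain by $t$. The rescaled links satisfy the assumptions of Lemma 4.1, so $\bar\chi^*<3$. ∎

Two constraints are needed, as the next proposition shows.

**PROPOSITION 4.4.** *For rational pairs with $m=1$, a rescaling with $\bar\chi_\Lambda\le(\bar\chi^*)^2+1$ can be found in polynomial time.*

*Proof.* Let $A=a^T$ have support $J$, and rescale so that $|a_j|=1$ on $J$. If $i\in J$ and $d_l\to\infty$ for all $l\ne i$, then $I-Q_D\to e_ia^T/a_i$. Hence every $\Lambda$ satisfies $\lambda_j/\lambda_i\le\bar\chi_\Lambda$ for $i,j\in J$. It follows that $\|(I-Q_D)_{JJ}\|\le\bar\chi_\Lambda^2$ for every $\Lambda$, so this norm is at most $(\bar\chi^*)^2$.

The columns outside $J$ vanish. With $\beta$ from Corollary 2.3, take $\lambda_i=1$ on $J$ and $\lambda_i=n\beta$ elsewhere. The rows outside $J$ then contribute at most one to the norm. ∎

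## 5. Rescaling the projection and the primal step

The proof of Lemma 4.1 sends most scale factors to infinity and gives no control of $R_D$. We now construct hard pairs for which a single rescaling makes both $Q_D$ and $R_D$ small. The large gain is built up over many stages, each with a gain close to one.

We use the following consequence of the PCP theorem; see Feige [4, Proposition 2.1.2]. A *3CNF-5 formula* has three distinct variables in each clause, and each variable occurs in five clauses. Let $\operatorname{val}(\varphi)$ be the largest fraction of clauses that can be satisfied together. There are $\eta_0\in(0,1)$ and a polynomial-time reduction from satisfiability to 3CNF-5 formulas under which satisfiable formulas get value one and the others get value at most $1-\eta_0$. Fix a rational $\rho>1$ with $1-\eta_0/4\le\rho^{-4}$.

A strictly lower triangular matrix $F$, indexed by $0,\dots,N$, describes a network. For a diagonal matrix $\Theta$ with entries in $[0,1]$, the vector $z=(I-\Theta F)^{-1}e_0$ satisfies $z_0=1$ and $z_i=\theta_i(Fz)_i$ for $i\ge1$. We say that node $i$ *receives* $(Fz)_i$.

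For a 3CNF-5 formula with $M$ clauses, a *stage* with input node $s$ consists of the following nodes.

- For each variable $i$, a node $p_i$ receives $s$. The positive literal of this variable has value $p_i$, and the negative literal has value $s-p_i$.
- For each clause, with literal values $\ell_1,\ell_2,\ell_3$, three nodes receive $\ell_1$, $\ell_2-\ell_1$, and $\ell_3-\ell_1-\ell_2$. The clause nodes are called $q_1,\dots,q_{3M}$.
- The output node receives $\frac\rho4\big(3s+\frac1M\sum_jq_j\big)$.

Join $L$ stages in series, so that stage $l$ has input $s_l$ and output $s_{l+1}$ for $l=0,\dots,L-1$. Let $F$ be the resulting matrix, with $s_0$ as node $0$ and $s_L$ as node $N$. Put

$$g=\rho(3+\operatorname{val}(\varphi))/4.$$

Then $g=\rho$ if the value is one, and $g\le\rho^{-3}$ if the value is at most $1-\eta_0$.

**LEMMA 5.1.** *The network satisfies $\max_\Theta|e_N^T(I-\Theta F)^{-1}e_0|=g^L$.*

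*Proof.* The gains of the stages multiply, so it suffices to consider one stage with $s=1$. The $p_i$ range independently over $[0,1]$. The three nodes of a clause sum to at least $-3$, so the output is nonnegative.

For fixed $p$, the largest value of $\sum_jq_j$ is the sum of the positive parts of the quantities received. This is a convex function of $p$, so it is maximized at a zero-one vector. At such a vector, the three positive parts of a clause sum to one if the clause is satisfied and to zero otherwise. The largest output is therefore $g$. ∎

The next lemma shows that the whole network is well conditioned once the gain of a stage has been scaled below one.

**LEMMA 5.2.** *Let $\alpha\in\{\rho^2,\rho^{-2}\}$ satisfy $g/\alpha\le1/\rho$. Let $\Lambda$ have the entry $\alpha^l$ at $s_l$, and $\alpha^l\sqrt M$ at the variable and clause nodes of stage $l$. There is a constant $c_0$, depending only on $\rho$, such that for all diagonal $\Theta$ with entries in $[0,1]$,*

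$$\|F\|_\Lambda\le c_0,\qquad\|(I-\Theta F)^{-1}\|_\Lambda\le c_0.$$

*Proof.* Group each $s_l$ with the variable and clause nodes of stage $l$, leaving $s_L$ alone. Then $\Lambda^{-1}\Theta F\Lambda$ is block lower bidiagonal. Its diagonal blocks $T_l$ satisfy $T_l^3=0$. Its subdiagonal blocks have the form $eh_l^T$, where $e$ denotes the first unit vector of a group.

The entries leading from $s_l$ to the other nodes of its group are $O(M^{-1/2})$, as are those leading from the clause nodes to $s_{l+1}$. There are $O(M)$ entries of each kind. The entry from $s_l$ to $s_{l+1}$ is $O(1)$. The block from variable nodes to clause nodes has entries of magnitude at most one, with at most three nonzeros in a row and fifteen in a column. Hence $T_l$, $h_l$, and $K_l=(I-T_l)^{-1}=I+T_l+T_l^2$ have norm $O(1)$. Taking $\Theta=I$ gives the first bound.

The diagonal blocks of the inverse are the $K_l$. For $k>l$, its $(k,l)$ block is

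$$K_ke\Big(\prod_{l<j<k}h_j^TK_je\Big)h_l^TK_l.$$

The scalar $h_j^TK_je$ is the rescaled output of stage $j$ for unit input, so its magnitude is at most $g/\alpha\le1/\rho$. The $i$th block subdiagonal therefore has norm $O(\rho^{-i})$. Summing over $i$ gives the second bound. ∎

It remains to realize the directed network by a symmetric matrix. We do this by giving each node a much larger weight than its successors.

**THEOREM 5.3.** *There is an absolute constant $\gamma$ such that the following holds for every $\eta\in(0,1)$. Unless* P = NP, *no polynomial-time algorithm finds $\Lambda\in\mathcal D_+$ with $\bar\chi_\Lambda\le2^{n^{1-\eta}}$ for all rational pairs $(A,H)$ with $m=2$ and $\hat\chi^*\le\gamma$. The same is therefore true with $\hat\chi_\Lambda$ in place of $\bar\chi_\Lambda$. For $m=2$, it is also NP-hard to distinguish $\hat\chi^*\le\gamma$ from $\bar\chi^*>2^{n^{1-\eta}}$.*

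*Proof.* We verify the conditions of Lemma 3.2. Reduce $\varphi_1$ and $\varphi_2$ to 3CNF-5 formulas with $M_1$ and $M_2$ clauses, and form their networks with a common $L$. The coupled pair will have $n\le7L(M_1+M_2)$ variables. Hence $L$ can be chosen polynomial in $M_1+M_2$ so that $\rho^L-1>2^{n^{1-\eta}}$.

For each network, define the link

$$S=(I-F)^T\Delta(I-F),\qquad\Delta=\operatorname{diag}(1,\delta,\dots,\delta^N).$$

Below, $O(\delta)$ denotes a term of norm at most $2^\nu\delta$ for $0<\delta\le2^{-\nu}$, where $\nu$ is a fixed polynomial in $n$. These bounds are uniform in the formulas and in $D$. Thus a rational $\delta$ of polynomial length makes all such terms smaller than any prescribed constant.

The entries of $\Delta^{-1}F^T\Delta$ are $F_{ji}\delta^{j-i}$ with $j>i$. Therefore

$$S=\Delta(I-E),\qquad E=F+O(\delta). \tag{5.1}$$

*Condition* (i). The vector $z$ with $z_0=1$ and remaining part $(G+D)^{-1}f$ satisfies rows $1,\dots,N$ of $(S+D)z=0$. By (5.1), these equations read

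$$z_i=\theta_i(Ez)_i,\qquad\theta_i=\delta^i/(\delta^i+d_i).$$

The $\theta_i$ range independently over $(0,1)$. Since $\|(I-\Theta F)^{-1}\|\le(1+\|F\|)^N$, replacing $E$ by $F$ changes $z$ by $O(\delta)$. Lemma 5.1 gives $\tau(S)=g^L+O(\delta)$. For a satisfiable formula and small $\delta$, this is at least $\rho^L-1$.

*Condition* (ii). Assume by symmetry that $\varphi_2$ is unsatisfiable. Rescale the first link as in Lemma 5.2 with $\alpha=\rho^2$. Rescale the second by $\rho^{2L}$ times the matrix of Lemma 5.2 with $\alpha=\rho^{-2}$. Put $\lambda_{w_1}=1$ and $\lambda_{w_2}=\rho^{2L}$.

The scale factors are constant on each of the triples $(u_1,v_2,w_1)$ and $(u_2,v_1,w_2)$, so the null space of $A$ is unchanged. Assemble $\Delta$, $E$, and $F$ from the two links, with zero rows and columns at $w_1$ and $w_2$. Replace $H,\Delta,E,F$ by $\Lambda H\Lambda$, $\Lambda^2\Delta$, $\Lambda^{-1}E\Lambda$, $\Lambda^{-1}F\Lambda$. Then $H=\Delta(I-E)$ and $E=F+O(\delta)$ still hold, and the bounds of Lemma 5.2 hold in the Euclidean norm. In each triple $(u,v,w)$ we have $\Delta_{vv}\le\delta\Delta_{uu}$.

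Let $D\in\mathcal D_+$, and put

$$V=\Delta+D,\qquad\Theta=V^{-1}\Delta,\qquad P=Z(Z^TVZ)^{-1}Z^TV.$$

Since $H+D=V(I-\Theta E)$ and $PC_D=C_D$,

$$(I-P\Theta E)C_D=PV^{-1}(H+D)C_D=PV^{-1}.$$

Consequently,

$$(I-P\Theta E)Q_D=P(I-\Theta E),\qquad(I-P\Theta E)R_D=P(I-\Theta). \tag{5.2}$$

The matrix $P$ is block diagonal and equals the identity outside the triples. On a triple it equals $I-a(1\ 1\ 1)$, where $a_i$ is proportional to $1/V_{ii}$ and $a_u+a_v+a_w=1$. In particular, $\|P\|\le3$. Rows $u$ and $w$ of $F$ vanish, so only column $v$ of this block contributes to $P\Theta F$. Its contribution to row $u$ is small, because

$$a_u\theta_v\le\frac{V_{vv}}{V_{uu}}\cdot\frac{\Delta_{vv}}{V_{vv}}\le\delta.$$

It follows that

$$P\Theta E=\widetilde\Theta F+YF+O(\delta).$$

Here $\widetilde\Theta$ is diagonal with entries in $[0,1]$. The matrix $Y$ vanishes outside positions $(w_1,v_2)$ and $(w_2,v_1)$, and $\|Y\|\le1$. Columns $w_1$ and $w_2$ of $F$ vanish, so $FY=0$ and

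$$(I-\widetilde\Theta F-YF)^{-1}=(I+YF)(I-\widetilde\Theta F)^{-1}.$$

By Lemma 5.2, this matrix has norm at most $c_0(1+c_0)$. For small $\delta$ we obtain $\|(I-P\Theta E)^{-1}\|\le2c_0(1+c_0)$ and $\|E\|\le c_0+1$. By (5.2), both $\|Q_D\|$ and $\|R_D\|$ are at most $\gamma=6c_0(1+c_0)(2+c_0)$. ∎

Since $L$ may be increased, the theorem also applies to algorithms that are required to succeed only for large $n$.

## 6. A polynomial-time rescaling

We now show that the exponent in Theorem 5.3 is nearly the best possible. The first step replaces $(A,H)$ by one positive definite matrix. With $\beta$ from Corollary 2.3, put

$$\epsilon=\frac1{6\beta},\qquad C=C_{\epsilon I},\qquad G=(C+\epsilon I)^{-1},\qquad\Phi_D=(G+D)^{-1}G,$$

and define

$$\psi_\Lambda=\max\Big\{\sup_{D\in\mathcal D_+}\|\Phi_D\|_\Lambda,\ \|I-Q_{\epsilon I}\|_\Lambda,\ \|I-R_{\epsilon I}\|_\Lambda\Big\}.$$

Letting $D\to0$ shows that $\psi_\Lambda\ge1$.

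**LEMMA 6.1.** *For every $\Lambda\in\mathcal D_+$, we have $\psi_\Lambda\le2\hat\chi_\Lambda$ and $\hat\chi_\Lambda\le6n\psi_\Lambda^2$.*

*Proof.* As $D$ ranges over $\mathcal D_+$, the matrix $E=D(I+\epsilon D)^{-1}$ ranges over the diagonal matrices with $0\prec E\prec\epsilon^{-1}I$. Put $D'=\epsilon I+E$. Definition (1.4) gives $(I+CE)C_{D'}=C$, and hence

$$(I+CE)^{-1}=I-R_{D'}E(D')^{-1}, \tag{6.1}$$

$$I-Q_{D'}=(I+CE)^{-1}(I-Q_{\epsilon I}),\qquad I-R_{D'}=(I+CE)^{-1}(I-R_{\epsilon I}). \tag{6.2}$$

Moreover,

$$\Phi_D=(I+\epsilon D+CD)^{-1}=(I-\epsilon E)(I+CE)^{-1}. \tag{6.3}$$

By (6.1) and (6.3), $\|\Phi_D\|_\Lambda\le1+\hat\chi_\Lambda$. The other two terms of $\psi_\Lambda$ satisfy the same bound, which proves the first inequality.

If $E\preceq(2\epsilon)^{-1}I$, then (6.3) gives $\|(I+CE)^{-1}\|_\Lambda\le2\psi_\Lambda$. By (6.2), both $\|Q_{D'}\|_\Lambda$ and $\|R_{D'}\|_\Lambda$ are then at most $3\psi_\Lambda^2$. These matrices $D'$ include all those singled out in Corollary 2.3. Hence, for arbitrary $D$, every rescaled entry of $Q_D$ and $R_D$ has magnitude at most $6\psi_\Lambda^2$. This proves the second inequality. ∎

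The algorithm uses a short list of limits of $\Phi_D$. If $d_i\to\infty$ outside a set $J$, then the rows of $\Phi_D$ outside $J$ tend to zero, and the rows in $J$ tend to

$$(G_{JJ}+D_{JJ})^{-1}G_{J,\cdot}\,. \tag{6.4}$$

Let $\Phi^J$ be the further limit as $D_{JJ}\to0$. Then $\|\Phi^J\|_\Lambda\le\psi_\Lambda$ for every $\Lambda$.

For $i,j\notin K$, write $G_{ij|K}=G_{ij}-G_{iK}G_{KK}^{-1}G_{Kj}$. For $i\ne j$, block elimination gives

$$r_{ij|K}:=\frac{G_{ij|K}^2}{G_{ii|K}G_{jj|K}}=\Phi^{K\cup\{i\}}_{ij}\,\Phi^{K\cup\{j\}}_{ji},\qquad G_{ii|K\cup\{j\}}=(1-r_{ij|K})G_{ii|K}. \tag{6.5}$$

The number $r_{ij|K}$ is a squared partial correlation. If it is large, it ties the scale of $i$ to that of $j$. The following lemma, based on the classical product formula for partial correlations, either finds such a tie or shows that $G$ dominates a fixed multiple of its block diagonal part.

**LEMMA 6.2.** *Let $\{1,\dots,n\}$ be partitioned into classes, and let $B$ be the corresponding block diagonal part of $G$. For $j<i$ in different classes, let $K(i,j)$ consist of $1,\dots,j-1$ and the indices below $i$ in the class of $i$. If $r_{ij|K(i,j)}<n^{-2}$ for all such pairs, then $G\succeq B/6$.*

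*Proof.* We have $\det G=\prod_iG_{ii|\{1,\dots,i-1\}}$. The same product gives $\det B$ if the $i$th conditioning set is restricted to the class of $i$. Adding the missing indices in increasing order and using (6.5) yields

$$\frac{\det G}{\det B}=\prod\big(1-r_{ij|K(i,j)}\big)\ge\frac12,$$

since there are fewer than $n^2/2$ factors.

The eigenvalues of $B^{-1}G$ are positive and sum to $n$. By the arithmetic-geometric mean inequality, the product of any $n-1$ of them is at most $(n/(n-1))^{n-1}<3$. Each eigenvalue is therefore at least $1/6$. ∎

The algorithm has three steps. The last one, which balances lower estimates of the entries, follows [1].

1. Start from singleton classes. While some pair in Lemma 6.2 has $r_{ij|K}\ge n^{-2}$, where $K=K(i,j)$, record $\Phi^{K\cup\{i\}}$ and $\Phi^{K\cup\{j\}}$, and merge the classes of $i$ and $j$.
2. Record $\Phi^J$ for every final class $J$. Also record $I-Q_{\epsilon I}$ and $I-R_{\epsilon I}$. Let $t_{ij}$ be the largest magnitude of the $(i,j)$ entry of a recorded matrix.
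3. Find the least integer $\nu\ge0$ for which the system $\lceil\log_2t_{ij}\rceil+y_j-y_i\le\nu$, taken over all $t_{ij}>0$, is solvable. Find an integer solution by a shortest-path computation, and return $\lambda_i=2^{y_i}$.

**THEOREM 6.3.** *For every rational pair $(A,H)$, the algorithm runs in polynomial time and returns $\Lambda$ with*

$$\hat\chi_\Lambda\le(6n\hat\chi^*)^{9n}.$$

*Proof.* There are fewer than $n$ merges, and every quantity examined or recorded is obtained from the data by a bounded number of rational matrix operations. The arc lengths in step 3 are polynomially bounded, and hence so are $\nu$ and the $y_i$. The running time is therefore polynomial.

Let $\Lambda^\circ\in\mathcal D_+$ be arbitrary. Put $\kappa=\psi_{\Lambda^\circ}$, $\mu_i=\lambda_i/\lambda_i^\circ$, and $t_{ij}^\circ=t_{ij}\lambda_j^\circ/\lambda_i^\circ$. Then

$$t_{ij}^\circ\le\kappa,\qquad t_{ij}^\circ\mu_j/\mu_i\le4\kappa. \tag{6.6}$$

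The first inequality holds because every recorded matrix has $\Lambda^\circ$-norm at most $\kappa$. It implies $\nu\le\log_2\kappa+2$, which gives the second.

If $i$ and $j$ caused a merge, then $t_{ij}^\circ t_{ji}^\circ\ge n^{-2}$ by (6.5). By (6.6), both $\mu_j/\mu_i$ and $\mu_i/\mu_j$ are then at most $\sigma=4n^2\kappa^2$.

Sort the $\mu_i$ in increasing order. Define positive numbers $\mu_i'$ by replacing every consecutive ratio that is at most $\sigma$ by one and keeping the other ratios. Let $\Lambda'=\Lambda^\circ\operatorname{diag}(\mu')$. The vector $\mu'$ is constant on each final class. Since the numbers $\mu_i/\mu_i'$ differ by a factor of at most $\sigma^{n-1}$,

$$\|\cdot\|_\Lambda\le\sigma^{n-1}\|\cdot\|_{\Lambda'}. \tag{6.7}$$

Also, $\mu_j'/\mu_i'\le\max\{1,\mu_j/\mu_i\}$, so (6.6) gives $t_{ij}\lambda_j'/\lambda_i'\le4\kappa$.

Let $B$ be the block diagonal part of $G$ for the final partition. The rows of $B^{-1}G$ are rows of recorded matrices, and its diagonal entries equal one. Hence $B^{-1}G$ and $B^{-1}G-I$ both have $\Lambda'$-norm at most $4n\kappa$.

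For $D\in\mathcal D_+$, put $U=(B+D)^{-1}B$. By (6.4), each block of $U$ is a limit of principal submatrices of matrices $\Phi_D$. As $\mu'$ is constant on the blocks, $\|U\|_{\Lambda'}=\|U\|_{\Lambda^\circ}\le\kappa$. Now let

$$X=(B+D)^{-1}(G+D)=I+U(B^{-1}G-I).$$

Then $\|X\|_{\Lambda'}\le5n\kappa^2$. Lemma 6.2 gives $G+D\succeq(B+D)/6$, so $\det X\ge6^{-n}$. The product of the singular values of $(\Lambda')^{-1}X\Lambda'$ is $\det X$, and therefore

$$\|X^{-1}\|_{\Lambda'}\le6^n(5n\kappa^2)^{n-1}.$$

Since $\Phi_D=X^{-1}UB^{-1}G$, we obtain $\|\Phi_D\|_{\Lambda'}\le(30n\kappa^2)^n$.

The matrices $I-Q_{\epsilon I}$ and $I-R_{\epsilon I}$ were recorded, so their $\Lambda$-norms are at most $4n\kappa$. Together with (6.7), this gives $\psi_\Lambda\le(120n^3\kappa^4)^n$. Taking the infimum over $\Lambda^\circ$ and using both parts of Lemma 6.1, we conclude that

$$\hat\chi_\Lambda\le6n\big(1920\,n^3(\hat\chi^*)^4\big)^{2n}\le(6n\hat\chi^*)^{9n},$$

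where the last inequality uses $n\ge2$. ∎

The upper and lower bounds can now be stated in the same form.

**COROLLARY 6.4.** *For rational pairs, a rescaling with $\hat\chi_\Lambda\le(n\hat\chi^*)^{O(n)}$ can be found in polynomial time. Unless* P = NP, *the exponent $O(n)$ cannot be replaced by $O(n^{1-\eta})$ for any $\eta\in(0,1)$, even if $m=2$.*

*Proof.* The first statement follows from Theorem 6.3. If $\hat\chi^*\le\gamma$, then $(n\hat\chi^*)^{O(n^{1-\eta})}\le2^{n^{1-\eta/2}}$ for large $n$. The second statement thus follows from Theorem 5.3 and the remark after it. ∎

## 7. Summary

Boundedness of the weighted projection extends from linear to convex quadratic programming, but efficient near-optimal rescaling does not, unless P = NP. For the projection of Forsgren and Sporre, no polynomial-time algorithm can then guarantee the value $2^{n^c}$, even with two equality constraints and an optimal value of at most three. If the primal step is included, polynomial-time rescaling increases $\log(n+\hat\chi^*)$ by a factor between $n^{1-\eta}$ and $O(n)$ in the worst case. For linear programming, this factor is constant.

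The lower bounds come from coupling two quadratic forms so that a rescaling must compare their gains. The upper bound comes from grouping variables by partial correlations.

We have not determined whether $2^{O(n)}(\hat\chi^*)^{O(1)}$ can be reached in polynomial time. The results also concern explicit rescaling only. They do not exclude a scaling-invariant interior method whose iteration count is bounded in terms of $\hat\chi^*$, since such a method need not find a good rescaling.
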